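# The Optimal Parallel Running Time of Gradient-Free Steady-State Simulation Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast $m$ processors can minimize the steady-state cost of a black-box simulation with $d$ continuous parameters. Sampling-controlled algorithms are known to suppress the initial transient and to be easy to parallelize. These two benefits compete, because every new replication starts a new transient. We determine the best possible running time, up to constant factors, as a function of the number of processors, the accuracy $\delta$, the dimension, the relaxation time and the smoothness of the transient. The objective is assumed to have a Lipschitz gradient and to satisfy a weak form of strong convexity, both with fixed constants. The simulation is assumed to forget its past geometrically in mean square. We take $\delta$ small and $d\le1/\delta$, require success with probability $2/3$, and count only simulation steps. The optimum is attained by a fixed-stepsize Kiefer-Wolfowitz algorithm that warms up future iterates in advance and keeps past iterates running to cancel bias. The matching lower bounds apply to all algorithms that see only the simulation output. We solve the problem both with and without the ability to copy a running simulation, and find that independent replications can be suboptimal even in one dimension.

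## 1 Introduction

The cost of a queueing or communication system is usually a long-run average, and it can often be evaluated only by simulation. An estimate of such a cost has two errors. One is random noise. The other is the *initial transient*, a bias that arises because the simulation does not start in steady state. An optimization algorithm must control both.

*Sampling control*, introduced by Dupuis and Simha [4], keeps the stepsize of an iteration fixed and increases the sampling effort from one iteration to the next. Simha [14] applied it to the divided-difference algorithm of Kiefer and Wolfowitz [8] and proved convergence. He emphasized two advantages: long samples remove transient bias, and the samples of an iteration can be spread over many processors. However, spreading a sample over many processors turns one long run into many short ones, each with its own transient. How much can parallelism then achieve, and how many times must the warm-up be paid for?

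We answer these questions up to constant factors. Suppose that the minimizer is to be located within distance $\delta$, with probability $2/3$. Let $\tau$ be the relaxation time of the simulation. Suppose that the bias after $t$ steps has first and second derivatives in the parameter of order at most $Se^{-t/\tau}$, where $1\le S\le\infty$. Put

$$A=\log\frac1\delta,\qquad K=\frac{d^2}{m\delta^4},\qquad L=\min\{A,\,1+\log S\}.\tag{1}$$

Under assumptions A1–A3 of Section 4, for small $\delta$ and $d\le1/\delta$, the minimax number of parallel simulation steps is of order $\tau\Psi$, where

$$\Psi=K+A+dL\log\Big(1+\frac AH\Big)\tag{2}$$

and

$$H=\begin{cases}d+\log_+(1/K)+L&\text{if simulation states may be copied,}\\ d+\log_+(1/K)&\text{if they may not.}\end{cases}\tag{3}$$

Here $\log_+=\max\{\log,0\}$. The constants depend only on a number $\kappa$ that bounds the conditioning and the noise level.

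The first term of (2) is sampling work, which is shared perfectly among the processors. The second is one full warm-up. The third is the price of not knowing in advance where to warm up. A direct implementation of sampling control, with a fresh full warm-up in every iteration, takes time of order $\tau(K+A^2)$. For $m\le d^2\delta^{-4}$, formula (2) replaces $A^2$ by the following orders.

| Regime | With copying | Without copying |
|---|---|---|
| $S$ bounded | $A$ | $A$ |
| $S=\infty$ | $A\min\{d,A\}$ | $Ad\log(1+A/d)$ |
| $S=\infty$, $d=1$ | $A$ | $A\log A$ |
| $d\ge A$ | $AL$ | $AL$ |

Thus, with a smooth transient, the whole optimization pays for only a constant number of full warm-ups, in every admissible dimension. With a rough transient and $d\ge A$, every algorithm pays for order $\log(1/\delta)$ of them. The third row shows that independent replications can lose an unbounded factor in the one-dimensional setting of [14].

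Earlier work treats the ingredients of this problem separately. For independent noise, the sample complexity $d^2\delta^{-4}$ corresponds to the rate established by Shamir [13]. Efficient sample-size schedules are studied by L'Ecuyer and Yin [9] and Pasupathy et al. [11]. Prokhorov et al. [12] count function evaluations under Markovian noise, and Suvorikova et al. [15] minimize the summed cost of evaluations of adjustable accuracy. Bounds on the number of parallel rounds, when an evaluation takes one round, are given by Duchi, Ruan and Yun [3] and Loginov et al. [10]. Glynn and Heidelberger [7] analyze transient deletion for parallel estimation of a single steady-state mean. We know of no earlier matching bounds on the parallel time of steady-state optimization.

Several of our tools are borrowed. Divided differences along a random orthonormal basis are analyzed through the Poincaré inequality in [10]. Speculative simulation of a tree of future decisions is called pre-fetching in [2], and the splitting of runs is standard in rare-event simulation [6]. Our bias correction is related to multilevel Monte Carlo [5] and to first-order corrected surrogate models [1]. The lower bounds use a hypercube of objectives as in [13] and nested objectives as in [3]. The new steps are a correction that uses stale iterates without waiting for them, a schedule that combines it with speculation and splitting, and reductions showing that nothing faster is possible. The reductions allow algorithms to carry a warmed-up state from one parameter value to another.

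Section 2 describes the model and Section 3 the algorithm. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 is a summary.

## 2 Parallel Steady-State Simulation: An Overview

Let $D$ be the closed Euclidean ball of radius 2 in $\mathbb R^d$. A *simulator* consists of a state space, an initial state $y_0$, and, for each $x\in D$, a Markov kernel $P_x$ and a real output function $g_x$. All are jointly measurable. A *run at $x$* is a chain $Y_0=y_0,Y_1,\dots$ with kernel $P_x$. Its output at *age* $t$ is $Z_t(x)=g_x(Y_t)$. The objective and the transient are

$$f(x)=\lim_{t\to\infty}E[Z_t(x)],\qquad b_t(x)=E[Z_t(x)]-f(x).$$

An algorithm proceeds in *ticks* and makes at most $m$ calls in each tick. A call names a parameter $x$ and a state $y$, which is either $y_0$ or a state created in an earlier tick. The simulator draws $y'$ from $P_x(y,\cdot)$ using fresh randomness, stores it, and reports $g_x(y')$. The algorithm may refer to stored states but cannot inspect them. Its choices may depend on all outputs of earlier ticks and on its own random numbers. In particular, it may pause a run or change the parameter during a run, as single-run stepsize-controlled methods do.

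We distinguish two kinds of algorithm:

- *With copying.* A stored state may be continued any number of times.
- *Without copying.* A stored state may be continued at most once. New runs may always be started from $y_0$.

In either case $m$ processors can imitate $m'$ processors with a slowdown of $\lceil m'/m\rceil$.

The class of simulators is specified by three known numbers: $\kappa\ge4$, an integer $\tau\ge1$, and $S\in[1,\infty]$. The precise assumptions are listed in Section 4. For each kind of algorithm, let $T^*$ be the least number of ticks in which some algorithm produces $\hat x$ with

$$P[\,|\hat x-x^*|\le\delta\,]\ge2/3$$

for every simulator in the class, where $x^*$ minimizes $f$.

Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$. We assume that $d\le1/\delta$ and that $\delta$ is smaller than a constant depending on $\kappa$.

## 3 A Look-Ahead Kiefer-Wolfowitz Algorithm

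We describe the algorithm for $m\ge d^2\delta^{-3}$. Smaller machines will imitate one of this size.

**The iteration.** Put

$$a=\kappa^{-3},\qquad \lambda=\sqrt{1-\kappa^{-4}},\qquad \theta=\frac{1+\lambda}2,\qquad \zeta=\frac{\theta-\lambda}2.$$

Let $r_n=\theta^n$, let $N$ be the first index with $r_N\le\delta$, and let $q_n=r_N/r_n$. Then $N\le CA$. Fix a $\zeta$-net $\mathcal N$ of the ball of radius 2, with at most $(1+4/\zeta)^d$ points. Choose an integer $\beta$ with $d\le\beta\le Cd$ and $|\mathcal N|\le2^{\beta-2}$.

Starting from $X_0=0$, the algorithm computes

$$X_{n+1}=\Pi\big(X_n+r_n\,\mathrm{rd}(-aG_n/r_n)\big),\qquad n=0,\dots,N-1,\tag{4}$$

and returns $X_N$. Here $G_n$ is a gradient estimate, $\mathrm{rd}$ rounds to a nearest point of $\mathcal N$, and $\Pi$ projects onto the unit ball.

Because of the rounding, the possible histories of (4) form a tree that is known in advance. A *node* of level $n$ is a sequence of $n$ net points, and it determines a position. Each node receives an independent, uniformly random orthonormal basis $u_1,\dots,u_d$. A level-$n$ node at position $x$ has the $2d$ *sites* $x\pm c_nu_i$. For the level-$n$ node actually visited, write

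$$\Delta_n\varphi=\sum_{i=1}^d\frac{\varphi(X_n+c_nu_i)-\varphi(X_n-c_nu_i)}{2c_n}\,u_i .$$

**The sampling parameters.** Let $\varepsilon\in(0,1)$ be a small constant, to be chosen in terms of $\kappa$. Fix an integer $C_1\ge3$ such that $\mu=e^{-C_1}\le\varepsilon\theta/2$. Set $s=C_1\tau$, $L'=\lceil L\rceil$, and

$$c_n=\varepsilon r_nq_n^{1/4},\qquad p=\min\{m/d,\ d\delta^{-4}\},\qquad M_n=\tau\big\lceil\varepsilon^{-4}\max\{1,K\}\,q_n^2\big\rceil .\tag{5}$$

Let $p_n$ be the least multiple of $2^{L'}$ that is at least $pq_n$. Since $pq_n\ge\theta\delta^{-2}\ge2^{L'}$, we have $p_n\le2pq_n$.

**Preparing a node.** At each site of a level-$n$ node we produce $p_n$ runs of age $L's$, in one of two ways.

- *Without copying.* Simulate $p_n$ independent runs for $L's$ steps.
- *With copying.* Begin with $p_n2^{-L'}$ runs and carry out $L'$ *phases*. In each phase, duplicate every run and then advance all runs by $s$ steps.

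Afterwards the runs may be continued, but they are not duplicated again. Different sites and different nodes use separate runs.

**The gradient estimate.** At any site, let $\bar Z_{n,k}$ be the average output of all its runs over the ages

$$(L'+k)s,\ \dots,\ (L'+k)s+M_n-1 .$$

Put $W_{n,0}=\bar Z_{n,0}$ and $W_{n,k}=\bar Z_{n,k}-\bar Z_{n,k-1}$ for $k\ge1$. If $1+\log S>A$, which we call the *rough case*, take $G_n=\Delta_nW_{n,0}$. Otherwise we are in the *smooth case*, and take

$$G_n=\sum_{k=0}^n\Delta_{n-k}W_{n,k}.\tag{6}$$

The idea behind (6) is as follows. The runs at $X_n$ are young, and their bias may far exceed the accuracy we need. The runs at $X_{n-k}$ are older, and they show how the bias changes at a later age. They sit at the wrong parameter value, but the later part of the transient has a very small second derivative, so this matters little.

It remains to say when each node is prepared. That schedule affects only the running time, and is given in the next section.

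## 4 Convergence and Running Time

Our assumptions are the following.

- *A1. Regularity of the objective.* The gradient $\nabla f$ exists and is $\kappa$-Lipschitz on $D$. There is a point $x^*$ with $|x^*|\le1$ and $\nabla f(x^*)=0$, and
$$\langle\nabla f(x),x-x^*\rangle\ge|x-x^*|^2/\kappa\qquad(x\in D).$$

- *A2. Geometric forgetting.* For every $x\in D$ and all $i,t\ge0$, a run at $x$ satisfies
$$E\Big[\big(E[Z_{i+t}(x)\mid Y_i]-f(x)\big)^2\Big]\le\kappa^2e^{-2t/\tau}.$$

- *A3. Smoothness of the transient.* For every $t\ge0$, both the supremum norm and the Lipschitz constant of $\nabla b_t$ on $D$ are at most $\kappa Se^{-t/\tau}$. When $S=\infty$, nothing is assumed.

Assumption A2 allows unbounded outputs. It follows from the usual conclusion of a geometric drift condition: a bound $V(y)e^{-t/\tau}$ on the bias from state $y$, together with $\sup_iE[V(Y_i)^2]\le\kappa^2$. Taking $i=0$ in A2 gives $|b_t|\le\kappa e^{-t/\tau}$.

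We first bound the two sources of random error.

**Divided differences.** Let $\varphi$ be a deterministic function whose gradient is $M$-Lipschitz. For fixed $x$ and $c_n$, the function

$$\psi(u)=\frac{\varphi(x+c_nu)-\varphi(x-c_nu)}{2c_n}-\langle\nabla\varphi(x),u\rangle$$

is odd and satisfies $|\nabla\psi|\le Mc_n$ on the unit ball. For $d\ge2$, the Poincaré inequality on the sphere states that $\mathrm{Var}\,\psi\le E|\nabla\psi|^2/(d-1)$. For $d=1$ we have $|\psi|\le Mc_n$ directly.

The identity of the visited level-$n$ node depends only on data from nodes of levels less than $n$. It is therefore independent of the bases and runs of the level-$n$ nodes. Conditioning on it and summing over the basis gives

$$E|\Delta_n\varphi-\nabla\varphi(X_n)|^2\le2M^2c_n^2.\tag{7}$$

**Window averages.** Consider a site $x$ of a level-$j$ node. We claim that

$$\mathrm{Var}\,\bar Z_{n,k}(x)\le\frac{C\tau}{p_jM_n}.\tag{8}$$

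Take two outputs $Z,Z'$ whose last common state lies $t$ and $t'$ steps before them. Conditional independence, the Cauchy-Schwarz inequality and A2 give

$$\big|E[(Z-f(x))(Z'-f(x))]\big|\le\kappa^2e^{-(t+t')/\tau}.$$

Pairs of outputs in the window of a single run therefore contribute at most $C\tau M_n$ in total. This proves (8) without copying.

With copying, the descendants of different initial runs are independent. Among the descendants of one initial run, a given run has $2^{i-1}$ relatives from which it separated at age $(L'-i)s$, for $i=1,\dots,L'$. Each contributes at most

$$\kappa^2e^{-2is/\tau}\Big(\sum_{t=0}^{M_n-1}e^{-t/\tau}\Big)^2\le Ce^{-2i}\tau M_n .$$

Since $\sum_i2^{i}e^{-2i}<\infty$, and a variance is at most the second moment about any constant, (8) follows. Its constant does not depend on $\varepsilon$. Neither do the constants $C$ below, until $\varepsilon$ is fixed.

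**The error in the smooth case.** Let $\bar b_{n,k}$ be the average of $b_t$ over the window defining $\bar Z_{n,k}$. The mean of $W_{n,k}$ at a site is the value there of

$$\varphi_{n,0}=f+\bar b_{n,0},\qquad \varphi_{n,k}=\bar b_{n,k}-\bar b_{n,k-1}\quad(k\ge1).$$

We have $S\le e^{L'-1}$. By A3, the norm and the Lipschitz constant of $\nabla\bar b_{n,k}$ are thus at most $\kappa\mu^{k+1}$. Hence $\nabla\varphi_{n,k}$ is $2\kappa\mu^k$-Lipschitz for every $k\ge0$. Write $G_n-\nabla f(X_n)=E_n+B_n$, where

$$E_n=\sum_{k=0}^n\big[\Delta_{n-k}W_{n,k}-\nabla\varphi_{n,k}(X_{n-k})\big],\qquad B_n=\sum_{k=0}^n\nabla\varphi_{n,k}(X_{n-k})-\nabla f(X_n).$$

Put $j=n-k$ and condition on the visited level-$j$ node and its basis. From (5) and (8),

$$E\big|\Delta_j(W_{n,k}-\varphi_{n,k})\big|^2\le\frac{Cd\tau}{p_jM_nc_j^2}\le\frac{C\varepsilon^2\delta^4}{q_j^{3/2}q_n^2r_j^2}\le C\varepsilon^2r_n^2q_j^{1/2}.$$

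Here we used $p\max\{1,K\}=d\delta^{-4}$ and $\delta^4\le Cr_N^4=Cq_j^2r_j^2q_n^2r_n^2$.

By (7), the root mean square of $\Delta_j\varphi_{n,k}-\nabla\varphi_{n,k}(X_j)$ is at most $C\mu^kc_{n-k}\le C2^{-k}c_n$. The terms of $E_n$ are dependent, but Minkowski's inequality still gives

$$\big(E|E_n|^2\big)^{1/2}\le C\varepsilon r_nq_n^{1/4}.\tag{9}$$

For $B_n$, the gradients telescope when all are evaluated at $x^*$:

$$B_n=\big[\nabla\bar b_{n,0}(X_n)-\nabla\bar b_{n,0}(x^*)\big]+\sum_{k=1}^n\big[\nabla\varphi_{n,k}(X_{n-k})-\nabla\varphi_{n,k}(x^*)\big]+\nabla\bar b_{n,n}(x^*).$$

If $|X_j-x^*|\le r_j$ for all $j\le n$, it follows that

$$|B_n|\le\kappa\mu r_n+2\kappa r_n\sum_{k\ge1}(\mu/\theta)^k+\kappa\mu^{n+1}\le C\varepsilon r_n.\tag{10}$$

**The error in the rough case.** Now take $B_n=\Delta_n\bar b_{n,0}$ and $E_n=G_n-\nabla f(X_n)-B_n$. Bound (9) follows from the same calculation with $k=0$, applying (7) to $f$. Since $L'\ge A$, we have $|\bar b_{n,0}|\le\kappa\delta^3$. Also $c_n\ge\varepsilon\theta\delta$ and $d\le1/\delta$. Thus $|B_n|\le C\delta^{3/2}/\varepsilon$, which is at most $\varepsilon r_n$ for small $\delta$. So the final bound in (10) holds here too.

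**Convergence.** Choose $\varepsilon$ so small that the bound in (10) is at most $\zeta r_n/2$ and, by (9) and Chebyshev's inequality,

$$\sum_{n<N}P[\,|E_n|>\zeta r_n/2\,]\le C\varepsilon^2\sum_{n<N}q_n^{1/2}\le\frac13 .$$

Suppose that none of these events occurs. We show by induction that $|X_n-x^*|\le r_n$, which is true for $n=0$. By A1,

$$|X_n-a\nabla f(X_n)-x^*|^2\le(1-2a/\kappa+a^2\kappa^2)r_n^2=\lambda^2r_n^2 .$$

The gradient error is at most $\zeta r_n$, so $|aG_n|\le2r_n$ and the rounding error in (4) is at most $\zeta r_n$. Projection does not increase the distance to $x^*$. Hence $|X_{n+1}-x^*|\le(\lambda+2\zeta)r_n=r_{n+1}$. We conclude that $|X_N-x^*|\le\delta$ with probability at least $2/3$.

**Time spent sampling.** We allow ourselves $Cm$ processors, at the cost of a constant slowdown. Suppose that the visited level-$n$ node has been prepared. To compute $G_n$, advance the runs of each visited node of level $j\le n$ to age $(L'+n-j)s+M_n$. Given the work done in the previous iteration, this takes at most $s+M_n$ ticks. It uses $2d\sum_jp_j\le Cdp\le Cm$ processors. The total over all iterations is

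$$\sum_{n<N}(s+M_n)\le C\tau(A+K).\tag{11}$$

**Time spent preparing.** We group the iterations into *stages*. A stage that begins at level $n$ covers levels $n,\dots,n+h$, truncated at $N-1$. It works on all descendants of the current node in those levels, including the current node itself. The depth $h$ depends on

$$\sigma_n=\log_2\frac{m}{dpq_n}=(N-n)\log_2\frac1\theta+\frac{\log_+(1/K)}{\log2},$$

which measures how many processors are spare. There are two types of stage.

- *Copying is not allowed, or $\sigma_n\ge L'$.* Take $h=\lfloor\sigma_n/\beta\rfloor$ and prepare all nodes of the stage at once, in $L's$ ticks. Since $\theta\ge1/2$, the number of runs is at most
$$\sum_{k=0}^h2^{(\beta-2)k}\cdot2d\cdot2pq_n2^k\le8dpq_n2^{\beta h}\le8m .$$

- *Copying is allowed and $\sigma_n<L'$.* Take $h=\lfloor L'/\beta\rfloor$. Before each iteration of the stage, ensure that every descendant in the stage lying $k$ levels below the then current node has completed $L'-\beta k$ phases. In particular, the current node is fully prepared. The number of runs being advanced is at most
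$$\sum_{k\ge0}2^{(\beta-2)k}\cdot2d\cdot2p\,2^{-\beta k}\le8m .$$
Establishing the condition takes $L's$ ticks. After an iteration, discard the branches not taken. The depth of each surviving node falls by one, so $\beta s$ further ticks restore the condition. The total is at most $L's+h\beta s\le2L's$.

Each stage therefore spends at most $C\tau L$ ticks on preparation. Its length satisfies $h+1\ge\max\{1,\sigma_n/\beta\}$, and also $h+1\ge L'/\beta$ when copying is allowed. In both models this gives

$$h+1\ge c\,(H+N-n)/d .$$

Every stage but the last thus multiplies $H+N-n$ by at most $e^{-c/d}$. This quantity starts at $H+N$ and stays at least $H$. There are consequently at most $1+Cd\log(1+A/H)$ stages. Adding (11), and using $L\le A$, bounds the running time by $C\tau\Psi$.

Finally, let $m<m_0=\lceil d^2\delta^{-3}\rceil$. Since $H\ge d$, the last term of (2) is at most $A^2$. The algorithm for $m_0$ processors therefore takes at most $C\tau/\delta$ ticks. Imitating it on $m$ processors takes at most $C\tau K$ ticks. We have proved the following.

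**Theorem 1:** *Fix $\kappa\ge4$. There are $C,\delta_0>0$, depending only on $\kappa$, such that the following holds for $\delta\le\delta_0$, $d\le1/\delta$, all integers $m,\tau\ge1$ and all $S\in[1,\infty]$. Under A1–A3, the algorithm of Section 3 locates $x^*$ within $\delta$ with probability at least $2/3$, in at most $C\tau\Psi$ ticks. This holds with and without copying, for the corresponding value of $H$ in (3).*

## 5 Matching Lower Bounds

We treat the three terms of (2) in turn. Every objective below has the form $f(x)=|x|^2/2+\varphi(x)$, with $\|\nabla^2\varphi\|\le1/2$ and minimizer in the unit ball. Thus A1 holds. We use the fact that two $\pm1$ random variables with means $v,v'\in[-1/2,1/2]$ have Kullback-Leibler divergence at most $2(v-v')^2$.

**Two simulators.** Let $\rho=e^{-1/\tau}$. Choose an integer delay $\ell\ge0$, put $v=\rho^{-\ell}\varphi$, and suppose that

$$|v|\le1/2,\qquad|\nabla v|\le1,\qquad\|\nabla^2v\|\le S.\tag{12}$$

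- *The renewal simulator.* The state is a counter $k$ and a mark $\xi$, both initially 0. In a call at $x$, with probability $1-\rho$ the counter is reset to 0 and a new mark $\pm1$ with mean $v(x)$ is drawn. Otherwise the counter increases by one and the mark is kept. The output is $|x|^2/2+\xi\,1\{k\ge\ell\}$.

- *The delay-line simulator*, for $\ell\ge1$. The state is a mark $\xi$ and a list of $\ell$ numbers, all initially 0. A call at $x$ removes the oldest number from the list and appends $\varphi(x)$. With probability $1-\rho$, it also draws a new mark $\pm1$ whose mean is the removed number. The output is $|x|^2/2+\xi$.

Conditioning on the time of the last new mark shows that both simulators have objective $f$ and transient

$$b_t=-\rho^{\max\{t,\ell\}}\,v .$$

So (12) implies A3.

We next check A2. Over any $t$ steps, no new mark is drawn with probability $\rho^t$. The renewal simulator can be coupled to a stationary copy at its first reset, so its conditional bias is at most $2\rho^t$. In the delay line, the last new mark may also have used one of the initial zeros. This has probability at most $\rho^{t-\ell}$ and adds at most $|\varphi|\rho^{t-\ell}\le\rho^t$ to the bias. Hence both simulators satisfy A2.

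**The sampling term.** Fix a smooth, compactly supported $\chi:\mathbb R\to\mathbb R$ with $\chi(z)=z$ on $[-1,1]$ and $|\chi''|\le1/2$. Let $\alpha=4\delta/\sqrt d$. For $\nu\in\{-1,1\}^d$, use the renewal simulator with $\ell=0$ and

$$\varphi(x)=-\alpha^2\sum_i\nu_i\chi(x_i/\alpha).$$

Condition (12) holds, and $x^*=\alpha\nu$.

Estimate $\nu_i$ by the sign of $\hat x_i$. If $|\hat x-x^*|\le\delta$, at most $d/16$ signs are wrong. For a successful algorithm, the expected fraction of wrong signs is therefore at most $1/3+1/16<0.4$.

Changing one $\nu_i$ changes $v$ by at most $C\alpha^2$. By the chain rule, the divergence between the two histories of $T$ ticks, states included, is at most

$$CmT(1-\rho)\alpha^4\le\frac{CT}{\tau K}.$$

If $T\le c\tau K$ with $c$ small, Pinsker's inequality bounds their total variation distance by $0.1$. For uniform $\nu$, each sign is then wrong with probability at least $0.45$. This contradiction shows that

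$$T^*\ge c\tau K.\tag{13}$$

**One warm-up.** Use the renewal simulator with $\ell=\lfloor\tau A/2\rfloor$ and $\varphi(x)=\pm2\delta\chi(x_1)$. Then $v$ and its first two derivatives are $O(\sqrt\delta)$, so (12) holds. The two minimizers are $4\delta$ apart. Before tick $\ell$, every output equals $|x|^2/2$ in both cases. Hence

$$T^*\ge\lfloor\tau A/2\rfloor.\tag{14}$$

**Nested objectives.** For the last term, put

$$\tilde H=H+\log A,\qquad V=d\log(1+A/\tilde H).$$

Considering the cases $H\ge\log A$ and $H<\log A$ separately, we have for large $A$

$$\tfrac12\,d\log(1+A/H)\le V\le A .$$

It suffices to prove $T^*\ge c\tau LV$. By (14), we may assume that $LV>C_2A$ for a large absolute constant $C_2$. Then both $L$ and $V$ exceed $C_2$.

Let $\eta\le1/4$ be a small absolute constant. Set

$$\gamma=4+\log(1/\eta),\qquad J=\lfloor V/(2\gamma)\rfloor-1,\qquad w=\lfloor\tau L/16\rfloor,\qquad\ell=2w .$$

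Then $1\le J\le A$ and $Jw\ge c\tau LV$. Also $\rho^{-\ell}\le e^{L/8}\le\min\{S,\delta^{-1/8}\}$. We will show that $Jw$ ticks do not suffice.

For $0\le j\le J+1$, define radii $R_j=\delta e^{a_j}$ by

$$\tilde H+a_j=\tilde H(1+\gamma/d)^{J+1-j}.$$

Thus $R_{J+1}=\delta$. Since $(1+\gamma/d)^{J+1}\le(1+A/\tilde H)^{1/2}$, we have $a_0\le A/2$ and $R_0\le\sqrt\delta$. Moreover, $a_{j-1}-a_j=\gamma(\tilde H+a_j)/d$ and $\tilde H\ge d$. It follows that $R_j\le R_{j-1}/4$ and

$$\Big(\frac{R_j}{\eta R_{j-1}}\Big)^d\le e^{-4(\tilde H+a_j)}.\tag{15}$$

Let $U_1,\dots,U_{J+1}$ be independent and uniform in the unit ball. Put $z_0=0$ and $z_j=z_{j-1}+\eta R_{j-1}U_j$. Take a smooth radial cutoff $\omega$ with values in $[0,1]$, equal to 1 on the ball of radius $1/2$ and to 0 outside the unit ball. Its gradient and Hessian can be bounded independently of $d$. Define

$$\phi_j(x)=-\langle z_j-z_{j-1},\,x-z_{j-1}\rangle\;\omega\Big(\frac{x-z_{j-1}}{R_{j-1}}\Big),\qquad\Phi_j=\phi_1+\dots+\phi_j,$$

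and take $\varphi=\Phi_{J+1}$.

For small enough $\eta$,

$$|\phi_j|\le\eta R_{j-1}^2,\qquad|\nabla\phi_j|\le R_{j-1},\qquad\|\nabla^2\phi_j\|\le1/2 .$$

The function $\phi_j$ is affine on the ball $B(z_{j-1},R_{j-1}/2)$. That ball contains $B(z_j,R_j)$, which supports all later terms. So at each point at most one term has a nonzero Hessian, and $\|\nabla^2\varphi\|\le1/2$. Near $z_{J+1}$ we have $\nabla f(x)=x-z_{J+1}$, so $x^*=z_{J+1}$.

The bounds $|\Phi_j|\le\delta$ and $|\nabla\Phi_j|\le2\sqrt\delta$, together with the bound on $\rho^{-\ell}$, now give (12). We also have

$$|\varphi-\Phi_j|\le R_j^2\,1_{B(z_j,R_j)}.\tag{16}$$

**From ticks to rounds.** Consider an algorithm that runs for $Jw$ ticks, and divide its ticks into $J$ blocks of length $w$. We imitate it exactly by a procedure that makes one round of *queries* at the end of each block. A query at $x$ returns an independent $\pm1$ variable with mean $\Lambda\varphi(x)$. Whatever answers are supplied, the expected total number of queries will be at most a number $Q$. The values of $\Lambda$ and $Q$ depend on the model.

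- *With copying*, use the renewal simulator and $\Lambda=\rho^{-\ell}$. The transition rule of the counters does not involve $\varphi$, so the procedure simulates them itself. It leaves each new mark undrawn and records the parameter at which the mark arose.

  Call a mark *due* when a state carrying it first has counter $w$. At the end of each block, query all marks that became due in that block. A mark affects an output only through a state with counter at least $2w$. The ancestor of that state with the same mark and counter $w$ was created at least $w$ ticks earlier, so the mark has already been queried.

  Each due mark is carried by at least $w$ states. Each state carries one mark, and at most $mJw$ states are created. We may thus take $Q=mJ\le mA$.

- *Without copying*, use the delay line and $\Lambda=1$. A number appended by a call is removed by at most one later call, at least $\ell$ ticks afterwards. When the number is appended, the procedure privately tosses the coin that decides whether its removal will produce a new mark. If so, it queries that mark at the end of the current block. Marks produced by the initial zeros need no query. We may take $Q=(1-\rho)mJw\le mA^2$.

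Since $m\delta^4=d^2/K\le e^{d+\log_+(1/K)}$, definition (3) gives in both cases

$$Q\Lambda^2\delta^4\le e^{2\tilde H}.\tag{17}$$

**The rounds do not suffice.** Compare the true experiment with a modified one, in which round $j$ is answered using $\Phi_j$ in place of $\varphi$.

In the modified experiment, the queries of round $j$ are chosen using only $U_1,\dots,U_{j-1}$ and independent randomness. Given all of these, each query lies in $B(z_j,R_j)$ with probability at most the left side of (15). By (16), its expected contribution to the divergence of the modified experiment from the true one is at most

$$2\Lambda^2R_j^4\,e^{-4(\tilde H+a_j)}=2\Lambda^2\delta^4e^{-4\tilde H}.$$

By the chain rule and (17), the divergence between the two joint laws of $(U_1,\dots,U_{J+1})$ and the history is at most $2e^{-2\tilde H}$. Their total variation distance is therefore at most $e^{-\tilde H}$.

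In the modified experiment, $(\hat x,z_J)$ is independent of $U_{J+1}$. By (15) with $j=J+1$, the probability that $|\hat x-z_{J+1}|\le\delta$ is then at most $e^{-4\tilde H}$. In the true experiment, the success probability is thus at most

$$e^{-\tilde H}+e^{-4\tilde H}<2/3 .$$

Some fixed value of $(U_1,\dots,U_{J+1})$ therefore defeats the algorithm, and $T^*>Jw\ge c\tau LV$.

Combining this with (13), (14) and Theorem 1 gives our main result.

**Theorem 2:** *Fix $\kappa\ge4$. There are $c,C,\delta_0>0$, depending only on $\kappa$, such that the following holds for $\delta\le\delta_0$, $d\le1/\delta$, all integers $m,\tau\ge1$ and all $S\in[1,\infty]$. In the model of Section 2, the minimax time over simulators satisfying A1–A3 obeys*

$$c\,\tau\Psi\le T^*\le C\,\tau\Psi,\qquad\Psi=\frac{d^2}{m\delta^4}+\log\frac1\delta+dL\log\Big(1+\frac{\log(1/\delta)}H\Big).$$

*This holds with and without copying, with $L$ and $H$ given by (1) and (3).*

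The theorem also locates the end of linear speedup. One processor needs time of order $\tau d^2\delta^{-4}$. With $m$ processors, this time falls by a factor of order $m$ exactly as long as $m$ is at most of order

$$\frac{d^2\delta^{-4}}{A+dL\log(1+A/H_0)},$$

where $H_0=d+L$ with copying and $H_0=d$ without.

## 6 Summary

We have determined the minimax parallel time of gradient-free steady-state optimization under A1–A3, up to constants depending on $\kappa$, for small $\delta$ and $d\le1/\delta$. A fixed stepsize with geometrically increasing samples is optimal for every number of processors, provided that future iterates are warmed up speculatively and past ones are used to correct the transient. The theorem also gives the order of what is gained from a smooth transient and from copying states.

These are worst-case results for a black box with known bounds $\kappa$, $\tau$ and $S$. The model does not charge for arithmetic, storage or communication, and it provides neither common random numbers nor access to the internal state. The nested objectives have bounded second derivatives but large third derivatives, so smoother classes of objectives may admit faster algorithms.

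## References

[1] N.M.Alexandrov, J.E.Dennis, R.M.Lewis and V.Torczon, "A Trust-Region Framework for Managing the Use of Approximation Models in Optimization", *Structural Optimization*, Vol. 15, 1998, pp. 16-23.

[2] A.E.Brockwell, "Parallel Markov Chain Monte Carlo Simulation by Pre-Fetching", *J. Computational and Graphical Statistics*, Vol. 15, 2006, pp. 246-261.

[3] J.Duchi, F.Ruan and C.Yun, "Minimax Bounds on Stochastic Batched Convex Optimization", *Proc. Conf. on Learning Theory*, 2018.

[4] P.Dupuis and R.Simha, "On Sampling-Controlled Stochastic Approximation", *IEEE Trans. on Automatic Control*, Vol. 36, 1991, pp. 915-924.

[5] M.B.Giles, "Multilevel Monte Carlo Path Simulation", *Operations Research*, Vol. 56, 2008, pp. 607-617.

[6] P.Glasserman, P.Heidelberger, P.Shahabuddin and T.Zajic, "Multilevel Splitting for Estimating Rare Event Probabilities", *Operations Research*, Vol. 47, 1999, pp. 585-600.

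[7] P.W.Glynn and P.Heidelberger, "Analysis of Initial Transient Deletion for Parallel Steady-State Simulations", *SIAM J. Sci. Stat. Computing*, Vol. 13, 1992, pp. 904-922.

[8] J.Kiefer and J.Wolfowitz, "Stochastic Estimation of the Maximum of a Regression Function", *Ann. Math. Stat.*, Vol. 23, 1952, pp. 462-466.

[9] P.L'Ecuyer and G.Yin, "Budget-Dependent Convergence Rate of Stochastic Approximation", *SIAM J. Optimization*, Vol. 8, 1998, pp. 217-247.

[10] T.Loginov, D.Dvinskikh, N.Tupitsa, O.Osmanov, Y.Dorn and A.Gasnikov, "Minimax Oracle Call Complexity, Rounds and Admissible Noise in Zeroth-Order Optimization of Highly Smooth Functions", arXiv:2610.05517, 2026.

[11] R.Pasupathy, P.Glynn, S.Ghosh and F.S.Hashemi, "On Sampling Rates in Simulation-Based Recursions", *SIAM J. Optimization*, Vol. 28, 2018, pp. 45-73.

[12] B.Prokhorov, S.Chebykin, A.Gasnikov and A.Beznosikov, "Gradient-Free Approaches is a Key to an Efficient Interaction with Markovian Stochasticity", arXiv:2601.01160, 2026.

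[13] O.Shamir, "On the Complexity of Bandit and Derivative-Free Stochastic Convex Optimization", *Proc. Conf. on Learning Theory*, 2013.

[14] R.Simha, "An Algorithm for Gradient-Free Simulation Optimization Using Sampling Control", Department of Computer Science, The George Washington University.

[15] A.Suvorikova, I.Pavlov, A.Vasin, G.Bychkov, A.Antsiferova, D.Dvinskikh and A.Gasnikov, "Wall-Clock Complexity for Zeroth-Order Optimization with Tunable Oracle Fidelity", arXiv:2605.31346, 2026.
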